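# Coresets for Affine-Invariant Gaussian Mixture Models: Nested Covariances Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Lucic, Faulkner, Krause and Feldman (JMLR 2018) showed that mixtures of $k$ Gaussians in $\mathbb R^d$ have coresets of size independent of the number $n$ of points, provided all covariance eigenvalues lie in a fixed interval. The known way to lift this restriction, due to Feldman, Kfir and Wu, needs data on an integer grid and a size exponential in $d$. We determine, for every covariance model that is invariant under linear changes of coordinates, whether it can be lifted for arbitrary real data. There are exactly three cases. If the covariances within a mixture bound one another up to a constant factor, the size is $(d+k)^{O(\min\{d,k\})}/\varepsilon^2$. This covers a shared covariance of arbitrary shape, and the exponent has the right order when either parameter is fixed. If the covariances are only nested up to a constant factor, the size is logarithmic in $n$, up to a factor $\log\log n$, and polynomial in $d$ for fixed $k$. In every other model, some data sets cannot be compressed by even one point. We also obtain a single coreset for $k$-means under all linear maps of the data. For fixed $k$, coresets of polynomial size in the first case can be computed in polynomial time.

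## 1 Introduction

A Gaussian mixture in $\mathbb R^d$ has weights $\omega_l$, means $\mu_l$ and covariances $\Sigma_l$, for $l=1,\dots,k$. Put $Z=\sum_l\omega_l\det(2\pi\Sigma_l)^{-1/2}$ and $p_l=\omega_l\det(2\pi\Sigma_l)^{-1/2}/Z$. The negative log-density at $x$ is $-\log Z+\varphi(x)$, where

$$
\varphi(x)=-\log\sum_{l=1}^kp_le^{-q_l(x)}\ge0,\qquad q_l(x)=\tfrac12(x-\mu_l)^\top\Sigma_l^{-1}(x-\mu_l).
$$

Only the *cost* $\varphi$ involves the data. An $\varepsilon$-coreset of a data set is a weighted subset that reproduces its total cost within a factor $1\pm\varepsilon$, for all mixtures in the model at once.

Feldman, Faulkner and Krause [FFK11] and Lucic et al. [LFKF18] constructed coresets for *semi-spherical* mixtures, whose covariance eigenvalues lie in $[\lambda,1/\lambda]$. The size in [LFKF18] is $O(d^4k^6\lambda^{-4}\varepsilon^{-2})$. Feldman, Kfir and Wu [FKW19] allowed arbitrary eigenvalues, for a slightly modified cost. They list two remaining gaps in their result: the data must lie on a grid, and the size is exponential in $d$. Citing lower bounds for projective clustering, they conclude that

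> "these properties are unavoidable to handle Gaussians of any shape".

This leaves open which models with unbounded eigenvalues avoid the two limitations. The most basic undecided case is the *tied* model $\Sigma_1=\dots=\Sigma_k$, with the common matrix unknown. The construction of [LFKF18] starts from a rough clustering in a metric comparable to that of every query, and the tied model has no such metric. As the covariance degenerates, the components become parallel slabs with arbitrary direction and arbitrarily uneven spacing.

We answer the question for all models that do not depend on the choice of coordinates. Elongated components turn out to be harmless. Compression fails exactly when two components can *cross*, each being arbitrarily wider than the other in some direction.

**Contributions.**

1. **A trichotomy (Theorem 3.1).** The optimal coreset size of an affine-invariant model is bounded in $n$, essentially logarithmic in $n$, or equal to $n$. Two explicit parameters decide which. In the first two cases the size is polynomial in $d$ for fixed $k$, with no assumption on the data.
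2. **One coreset for $k$-means under all linear maps (Theorem 3.2).** The total sensitivity of this class is bounded in terms of $d$ and $k$ alone. Together with Proposition 3.6, this shows that the optimal size at constant accuracy is $d^{\Theta(k)}$ for fixed $k$, and $k^{\Theta(d)}$ for fixed $d\ge2$. The same holds for tied mixtures.
3. **A polynomial-time construction (Proposition 3.7).** In the first case, for fixed $k$, a coreset of size polynomial in $d$ and independent of $n$ can be computed in polynomial time. Its exponent is larger than that of the existence bound.

**Related work.** We use the sensitivity framework of Langberg and Schulman [LS10] and Feldman and Langberg [FL11]. Har-Peled [HP04] showed that covering by two arbitrary slabs has no small coreset, and our incompressible example is of the same kind. For points on a grid of side $\Delta$, coresets for fitting $k$ flats of dimension $j$ were developed by Edwards and Varadarajan [EV05], Varadarajan and Xiao [VX12] and Tukan et al. [TWZBF22]. The last bound is $(8j^3\log(d\Delta))^{O(jk)}\log n$, which is exponential in $d$ for slabs. Feldman and Schulman [FS12] allow clusters of different scales in one fixed metric, with size polylogarithmic in $n$. Hu, Huang and Xu [HHX26] study clustering coresets for data drawn from a mixture. To our knowledge, no earlier result gives a sublinear coreset on arbitrary real data even for the tied model.

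Our proof for nested covariances uses a rounding lemma of Li [Li26], and the device from that paper of multiplying by a rounded $0$-$1$ mask. There it is applied once, to two bands on a line, in an analysis of Thompson sampling. Other borrowed tools are credited where they appear.

## 2 Setting and notation

A *data set* is a finite multiset in $\mathbb R^d$ with unit weights. For a finite set $P$ with positive weights $w$, write $f(P)=\sum_{x\in P}w(x)f(x)$. An *$\varepsilon$-coreset* for a class $\mathcal F$ of non-negative functions is a subset $S\subseteq P$, with new positive weights, such that $|f(S)-f(P)|\le\varepsilon f(P)$ for all $f\in\mathcal F$.

**Covariance models.** An *affine-invariant model* is a non-empty set $\mathcal C$ of $k$-tuples of positive definite $d\times d$ matrices that is closed under $(\Sigma_l)_l\mapsto(T\Sigma_lT^\top)_l$ for every invertible $T$. Let $\Phi_{\mathcal C}$ be the class of costs with covariances in $\mathcal C$ and arbitrary means and mixing weights. The vector $(p_l)$ then ranges over all probability vectors. Let $\mathsf M(\mathcal C,n,\varepsilon)$ be the least integer such that every data set of at most $n$ points has an $\varepsilon$-coreset for $\Phi_{\mathcal C}$ of at most that size.

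With $r(\Sigma,\Sigma')=\min\{t:\Sigma\preceq t\Sigma'\}$, define

$$
\alpha=\sup_{\mathcal C}\max_{l,l'}r(\Sigma_l,\Sigma_{l'}),\qquad
\beta=\sup_{\mathcal C}\max_{l,l'}\min\{r(\Sigma_l,\Sigma_{l'}),\,r(\Sigma_{l'},\Sigma_l)\}.
$$

Thus $1\le\beta\le\alpha\le\infty$. For $d,k\ge2$, some examples are:

| Model | $\alpha$ | $\beta$ |
|---|---|---|
| tied | $1$ | $1$ |
| semi-spherical in some unknown coordinates | $\le\lambda^{-2}$ | $\le\lambda^{-2}$ |
| proportional, $\Sigma_l=s_l\Sigma$ | $\infty$ | $1$ |
| nested, $\Sigma_1\preceq\dots\preceq\Sigma_k$ | $\infty$ | $1$ |
| equal determinants, or unconstrained | $\infty$ | $\infty$ |

**Three auxiliary classes.**

- $\mathcal K$ consists of the functions $x\mapsto\min_{l\le k}\|Ax-c_l\|^2$, where $A$ is any matrix with $d$ columns.
- $\mathcal R\subset\mathcal K$ is the case of one row. Its members are $x\mapsto\operatorname{dist}(\langle\theta,x\rangle,C)^2$, with $C\subset\mathbb R$ and $1\le|C|\le k$.
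- $\mathcal N_\beta$, for $1\le\beta<\infty$, consists of the functions $x\mapsto\min_l(\|x-\mu_l\|_l^2+b_l)$ with at most $k$ terms and $b_l\ge0$. The $\|\cdot\|_l$ are seminorms, and each pair satisfies $\|\cdot\|_l^2\le\beta\|\cdot\|_{l'}^2$ in at least one of the two orders.

**Sensitivity.** The sensitivity of $x\in P$ and the total sensitivity are

$$
\sigma_{\mathcal F}(x)=\sup_{f\in\mathcal F,\ f(P)>0}\frac{w(x)f(x)}{f(P)},\qquad
\mathfrak S_{\mathcal F}(P)=\sum_{x\in P}\sigma_{\mathcal F}(x).
$$

The inequality $w(x)f(x)\le\sigma_{\mathcal F}(x)f(P)$ extends to sums and expectations of members of $\mathcal F$.

**Lemma 2.1 (Sensitivity sampling; after [LS10, FL11]).** *Let $\mathcal F$ be $\Phi_{\mathcal C}$, $\mathcal K$ or $\mathcal R$, and let $0<\varepsilon\le1/2$. Suppose the positive numbers $s(x)\ge\sigma_{\mathcal F}(x)$ have sum $T\ge2$. For a suitable $M=O(k^4d^4\varepsilon^{-2}T\log T)$, draw $M$ independent points with probabilities $s(x)/T$, and give each the weight $Tw(x)/(Ms(x))$. The result is an $\varepsilon$-coreset with probability at least $5/6$.*

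Appendix A derives this from standard uniform convergence results.

**Notation.** Implicit constants are absolute, $\log$ is the natural logarithm, and $\circ$ is the entrywise product. Throughout,

$$
m=\lceil2dk\log_2(4dk)\rceil,\qquad Q=4(m+1),\qquad h=\binom{d+k}{k},\qquad G=(2h)^k .
$$

## 3 Main results

**Theorem 3.1 (Trichotomy).** *Let $\mathcal C$ be an affine-invariant model, let $n\ge2$ and $0<\varepsilon\le1/2$, and write $\mathsf M=\mathsf M(\mathcal C,n,\varepsilon)$.*

*(a) If $\alpha<\infty$, then*
$$
\mathsf M\le(d+k)^{O(\min\{d,k\})}\,\alpha^2\log(2\alpha)\,\varepsilon^{-2}.
$$

*(b) If $\alpha=\infty$ and $\beta<\infty$, then, with $L=\beta^2\log(8n)$,*
$$
\lfloor\log_{128}(n/2)\rfloor\le\mathsf M\le(d+k)^{O(k\min\{d,k\})}\,L\log L\;\varepsilon^{-2}.
$$

*(c) If $\beta=\infty$, then $\mathsf M=n$.*

The upper bounds come from two estimates of total sensitivity.

**Theorem 3.2 (Total sensitivity).**

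*(a) Every weighted set $P$ satisfies $\mathfrak S_{\mathcal R}(P)\le\Gamma$ and $\mathfrak S_{\mathcal K}(P)\le8k^2\Gamma$, where*
$$
\Gamma=16(d+1)^2\min\{Q^{3k+2},\ 4(k^d+d+1)\}.
$$
*Hence $P$ has an $\varepsilon$-coreset for $\mathcal K$ of size $(d+k)^{O(\min\{d,k\})}\varepsilon^{-2}$, for $0<\varepsilon\le1/2$.*

*(b) Every data set $P$ of $n$ points satisfies*
$$
\mathfrak S_{\mathcal N_\beta}(P)\le1+64\beta^2k^2(6k)^{2k}G^3\lceil\log_2n\rceil .
$$

To prove these, we count how many points can each be singled out by a query of its own.

**Definition 3.3 (Separated systems).** Let $0<\delta<1$. Pairs $(x_i,f_i)\in\mathbb R^d\times\mathcal F$, $i=1,\dots,N$, form a *$\delta$-separated system* if
$$
f_j(x_j)>0\quad\text{for all }j,\qquad f_i(x_j)\le\delta f_j(x_j)\quad\text{for all }i\ne j.
$$
The system is *level* if also $f_j(x_j)\le2f_i(x_i)$ for all $i,j$.

**Theorem 3.4 (Cardinality bound for parallel slabs).** *Let $\eta=(2(d+1)Q^{k+1})^{-1}$. An $\eta^2$-separated system in $\mathcal R$ has at most $d+m+\binom{m+k}{k}$ elements. For $\eta=(4(d+1))^{-1}$, it has at most $d+k^d$ elements.*

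**Theorem 3.5 (Cardinality bound for nested shapes).** *Let $\eta=(2k(6k)^kG)^{-1}$ and $\delta=\eta^2/(4\beta^2)$. A level $\delta$-separated system in $\mathcal N_\beta$ has fewer than $G$ elements.*

Theorem 3.4 does not require the system to be level. This is why no factor $\log n$ appears in case (a).

**Proposition 3.6 (Necessity of the exponents).** *For every affine-invariant model and $0<\varepsilon<1$,*
$$
\mathsf M\ge\min\Big\{n,\binom{d+1}{k}\Big\}\quad(k\le d),\qquad
\mathsf M\ge\min\Big\{n,\Big(\frac{k}{d-1}\Big)^{(d-1)/2}\Big\}\quad(d\ge2).
$$
*The same lower bounds hold for coresets for $\mathcal K$.*

So no affine-invariant model has a bound that is polynomial in $d$ and $k$ jointly, as the semi-spherical bound of [LFKF18] is.

**Proposition 3.7 (Construction).** *Given a data set, $\alpha<\infty$ and $0<\varepsilon\le1/2$, a randomised algorithm returns, with probability at least $2/3$, an $\varepsilon$-coreset for $\Phi_{\mathcal C}$ of size $(2d)^{O(2^k)}\alpha^2\log(2\alpha)\varepsilon^{-2}$. The number of real arithmetic operations is polynomial in $n$ and $(2d)^{2^k}$.*

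### 3.1 Proof overview

1. *Removing the exponentials (Section 4).* Up to factors polynomial in $k$ and $\alpha$, the cost in case (a) is an average of members of $\mathcal R$. Up to factors polynomial in $k$, the cost in case (b) is a sum of members of $\mathcal N_\beta$.
2. *Parallel slabs (Section 5.2).* We select at most $d$ queries and describe each point by the slabs it occupies under them. This replaces real data by Boolean vectors. Diophantine approximation then makes approximate membership of a slab exact, so that polynomials of degree $k$ can count the points.
3. *Nested shapes (Section 5.3).* Measured in the seminorm of the widest component, all components are thin. A polynomial of degree $k$ therefore nearly eliminates at least one of them, and rounding makes the elimination exact. Each of $k$ rounds multiplies the rank of a $0$-$1$ matrix by at most $2h$, and the last matrix is the identity.
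4. *Sensitivity (Section 6).* Total sensitivity above $4N/\delta$ yields a $\delta$-separated system of size $N$. For fixed $k$ and up to logarithms, Theorem 3.4 has $N\approx d^k$ and $1/\delta\approx d^{2k+4}$, which gives $\Gamma\approx d^{3k+4}$. Theorem 3.5 is used once per dyadic range of sensitivities, at a cost of $\log n$.
5. *Assembly (Sections 7 and 8).* Sampling gives the upper bounds. The lower bounds come from degenerate limits of the covariances.

## 4 Structure of the mixture cost

**Lemma 4.1 (Comparison with hard assignments).** *Let $\varphi\in\Phi_{\mathcal C}$.*

*(a) If $\alpha<\infty$, some $g\in\mathcal K$ satisfies $g/(8k^2\alpha)\le\varphi\le2\alpha g$.*

*(b) If $\beta<\infty$ and $k\ge2$, some finite sum $g$ of members of $\mathcal N_\beta$ satisfies $g/(4k^2)\le\varphi\le2kg$.*

The cost is always within an additive $\log k$ of $\min_l(q_l-\log p_l)$. The proof, in Appendix A, obtains a multiplicative comparison by treating the heaviest component separately.

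**Lemma 4.2 (One direction suffices).** *On every weighted set, $\sigma_{\mathcal K}\le8k^2\sigma_{\mathcal R}$.*

*Proof.* Let $f(x)=\min_l\|Ax-c_l\|^2$. For a standard Gaussian vector $\xi$, the function $f_\xi(x)=\min_l\langle\xi,Ax-c_l\rangle^2$ lies in $\mathcal R$, and $\mathbb Ef_\xi\le f$. For any vector $v$, the event $|\langle\xi,v\rangle|<\|v\|/(2k)$ has probability at most $1/(2k)$. By a union bound, $f_\xi(x)\ge f(x)/(4k^2)$ with probability at least $1/2$. Therefore
$$
w(x)f(x)\le8k^2\,\mathbb E[w(x)f_\xi(x)]\le8k^2\sigma_{\mathcal R}(x)\,\mathbb Ef_\xi(P)\le8k^2\sigma_{\mathcal R}(x)f(P).\qquad\square
$$

Combining the lemmas gives
$$
\sigma_{\Phi_{\mathcal C}}\le128k^4\alpha^2\sigma_{\mathcal R}\quad(\alpha<\infty),\qquad
\sigma_{\Phi_{\mathcal C}}\le8k^3\sigma_{\mathcal N_\beta}\quad(\beta<\infty,\ k\ge2).\tag{1}
$$

## 5 The cardinality bounds

### 5.1 Three tools

The first tool combines three classical ideas. They are the counting bound for sets with distinct subset sums, Diophantine approximation as a way to preserve short integer relations (as in Frank and Tardos [FT87]), and the triangular form of the polynomial method (as in [ABS91]).

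**Lemma 5.1 (Chains of Boolean vectors).** *Let $z_1,\dots,z_N\in\{0,1\}^{dk}$ and $a_1,\dots,a_N\in\mathbb R^{dk}$. Let $C_1,\dots,C_N$ be non-empty sets of at most $k$ reals each. Suppose that*
$$
\operatorname{dist}(\langle a_i,z_i\rangle,C_i)=1,\qquad
\operatorname{dist}(\langle a_i,z_j\rangle,C_i)\le Q^{-k-1}\quad(j<i).
$$
*Then $N\le m+\binom{m+k}{k}$.*

*Proof.* Scan the indices in order. Add $j$ to a set $J$ whenever $z_j$ is not a $\{0,\pm1\}$-combination of the vectors selected so far. The selected vectors have distinct subset sums, since a coincidence would express the last vector involved through earlier ones.

Write $D=dk$. These sums lie in $\{0,\dots,|J|\}^D$, so $|J|\le D\log_2(|J|+1)$. The number $s_0=2D\log_2(4D)$ satisfies $s_0+1\le4D^2+1<16D^2$, and hence $D\log_2(s_0+1)<s_0$. Since $s/\log_2(s+1)$ is increasing, $|J|\le m$.

For every $j$ we can now write
$$
z_j=\sum_{b\in J}e_j(b)z_b,\qquad e_j\in\{0,\pm1\}^J,\qquad e_j(b)=0\text{ for }b>j.
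$$

Fix $i\notin J$. By Dirichlet's simultaneous approximation theorem there is an integer $1\le\gamma\le Q^k$ such that $\gamma c$ is within $1/Q$ of an integer for every $c\in C_i$. Let $Y_i$ be the set of these integers, so $|Y_i|\le k$. For each $j<i$ there is $y_j\in Y_i$ with
$$
|\gamma\langle a_i,z_j\rangle-y_j|\le\gamma Q^{-k-1}+1/Q\le2/Q.
$$
Define the integer linear form $u_i(e)=\sum_{b\in J,\,b<i}y_be(b)$ on $\mathbb R^J$. For $j\le i$ the vector $e_j$ is supported on indices below $i$, so
$$
|u_i(e_j)-\gamma\langle a_i,z_j\rangle|\le2m/Q .
$$
If $j<i$, the integers $u_i(e_j)$ and $y_j$ differ by at most $2(m+1)/Q=1/2$. They are therefore equal, and $u_i(e_j)\in Y_i$. If $j=i$, then $\operatorname{dist}(u_i(e_i),Y_i)\ge\gamma-(2m+1)/Q>0$.

Thus the polynomial $F_i(e)=\prod_{y\in Y_i}(u_i(e)-y)$ vanishes at $e_j$ for $j<i$, but not at $e_i$. The polynomials $F_i$ with $i\notin J$ are consequently linearly independent. They have degree at most $k$ in at most $m$ variables, so there are at most $\binom{m+k}{k}$ of them. $\square$

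**Lemma 5.2 (Interpolation across a gap).** *Assign values in $\{0,1\}$ to at most $k+1$ distinct nodes in $[-1,1]$, so that nodes with different values are at least $1/k$ apart. The interpolating polynomial $R$ has degree at most $k$ and satisfies $|R'|\le k(6k)^k$ on $[-2,2]$.*

Nodes with the same value may be arbitrarily close together.

**Lemma 5.3 (Rounding; [Li26, Lemma 5.3]).** *Let $r\ge1$ be an integer. If a $0$-$1$ matrix differs by at most $1/(4r)$ in every entry from a real matrix of rank at most $r$, then its rank is less than $2r$.*

Appendix B contains proofs of Lemmas 5.2 and 5.3.

### 5.2 Proof of Theorem 3.4

Write $f_i(x)=\operatorname{dist}(\langle\theta_i,x\rangle,C_i)^2$ and $r_j=\sqrt{f_j(x_j)}$. Order the system so that $r_1\le\dots\le r_N$. Separation says that
$$
\operatorname{dist}(\langle\theta_i,x_j\rangle,C_i)\le\eta r_j\qquad(i\ne j).\tag{2}
$$

**A basis of queries.** Among the subfamilies of $(\theta_i)$ that form a basis of their span, choose one of maximal volume, $(\theta_b)_{b\in B}$. Then $|B|\le d$. By Cramer's rule, $\theta_i=\sum_{b\in B}\kappa_{ib}\theta_b$ with $|\kappa_{ib}|\le1$. This is a barycentric spanner in the sense of [AK08].

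**Boolean coordinates.** For $j\notin B$ and $b\in B$, let $c_{bj}\in C_b$ be a centre nearest to $\langle\theta_b,x_j\rangle$. Put $t_{ij}=\sum_{b\in B}\kappa_{ib}c_{bj}$. Applying (2) to the basis queries gives $|t_{ij}-\langle\theta_i,x_j\rangle|\le d\eta r_j$. For either value of $\eta$, and for $i,j\notin B$, it follows that
$$
\operatorname{dist}(t_{ii},C_i)\ge r_i/2,\qquad
\operatorname{dist}(t_{ij},C_i)\le(d+1)\eta r_j\le(d+1)\eta r_i\quad(j<i).\tag{3}
$$

Use coordinates indexed by the pairs $(b,c)$ with $b\in B$ and $c\in C_b$, padded with zeros to length $dk$. Let $z_j(b,c)=\mathbf 1\{c=c_{bj}\}$ and $a_i(b,c)=\kappa_{ib}c$. Then $t_{ij}=\langle a_i,z_j\rangle$. Divide $a_i$ and $C_i$ by $\operatorname{dist}(t_{ii},C_i)$, for each $i\notin B$. By (3), the diagonal distances become $1$, and those with $j<i$ become at most $2(d+1)\eta$.

**Conclusion.** For the first value of $\eta$ this last quantity is $Q^{-k-1}$. Lemma 5.1 gives $N-|B|\le m+\binom{m+k}{k}$.

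For the second value it is $1/2$, so the vectors $z_j$ are distinct. Each encodes one centre for every $b\in B$, so $N-|B|\le k^d$. $\square$

### 5.3 Proof of Theorem 3.5

Since the system is level, $f_i(x_j)\le2\delta f_i(x_i)$ for $j\ne i$. This is all we use, so we may rescale each function to have $f_i(x_i)=2$. Then $f_i(x_j)\le4\delta$.

Fix $i$, and suppress it in the seminorms and centres of $f_i$. For $j\ne i$, let $\ell_i(j)$ be a component attaining the minimum in $f_i(x_j)$. Let $L_i^0$ be the set of components that occur in this way. Their offsets are at most $4\delta\le1$, so
$$
\|x_i-\mu_l\|_l\ge1\quad(l\in L_i^0),\qquad
\|x_j-\mu_l\|_l\le\eta/\beta\quad(l=\ell_i(j)).\tag{4}
$$

We construct sets $L_i^0\supseteq L_i^1\supseteq\cdots$, losing at least one element in each round until they are empty. They define $N\times N$ matrices
$$
H^s_{ij}=\mathbf 1\{j=i\ \text{ or }\ \ell_i(j)\in L_i^s\}.
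$$
Thus $H^0$ is the all-ones matrix and $H^k$ is the identity.

**The widest component.** Suppose $L=L_i^s$ is non-empty. Orient each pair in $L$ from $l$ to $l'$ so that $\|\cdot\|_l^2\le\beta\|\cdot\|_{l'}^2$. A vertex $l_0$ of maximal out-degree reaches every other vertex in at most two steps. (This is Landau's observation: an unreached vertex would have larger out-degree.) Hence $\|\cdot\|_{l_0}\le\beta\|\cdot\|_l$ for all $l\in L$.

By the Hahn–Banach theorem and (4), there is a linear form $g$ with $|g|\le\|\cdot\|_{l_0}$ and $g(\mu_{l_0}-x_i)\ge1$. Set
$$
\rho=\max_{l\in L}|g(\mu_l-x_i)|\ge1,\qquad t_i(x)=g(x-x_i)/\rho,\qquad c_l=t_i(\mu_l).
$$
Then $t_i(x_i)=0$ and $\max_{l\in L}|c_l|=1$. By (4),
$$
|t_i(x_j)-c_{\ell_i(j)}|\le\eta\qquad\text{whenever }\ell_i(j)\in L.\tag{5}
$$

**One round of elimination.** The set $\{0\}\cup\{|c_l|:l\in L\}$ has at most $k+1$ elements and contains $0$ and $1$. It therefore has consecutive elements $a<a'$ with $a'-a\ge1/k$. Put $L_i^{s+1}=\{l\in L:|c_l|\le a\}$, which is a proper subset of $L$.

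Apply Lemma 5.2 to the nodes $\{0\}\cup\{c_l:l\in L\}$, giving the value $1$ exactly to those of modulus at most $a$. Call the interpolant $R_i$, and let $W_{ij}=R_i(t_i(x_j))$. For rows with $L_i^s$ empty, let $W_{ij}=1$ and keep the set empty.

Every row of $W$ consists of the values at $x_1,\dots,x_N$ of a polynomial of degree at most $k$ on $\mathbb R^d$. Hence $\operatorname{rank}W\le h$. Moreover,
$$
\max_{i,j}\big|(H^s\circ W)_{ij}-H^{s+1}_{ij}\big|\le k(6k)^k\eta=\frac1{2G}.\tag{6}
$$
Indeed, the difference is zero on the diagonal and wherever $H^s_{ij}=0$. At all other entries, (5) and Lemma 5.2 apply.

**Conclusion.** We have $\operatorname{rank}H^0=1$. Suppose $s<k$ and $\operatorname{rank}H^s\le(2h)^s$. Rank is submultiplicative under entrywise products, as one sees by expanding both factors into rank-one terms. So $H^s\circ W$ has rank at most $r=h(2h)^s\le G/2$. The error in (6) is then at most $1/(4r)$, and Lemma 5.3 gives $\operatorname{rank}H^{s+1}<(2h)^{s+1}$. By induction, $N=\operatorname{rank}H^k<G$. $\square$

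The rounding is needed because a point eliminated in one round can have an arbitrarily large value of $t_i$ in the next. Only an exact zero in $H^s$ keeps its entry under control.

## 6 From the cardinality bounds to total sensitivity

**Lemma 6.1 (Extracting a separated system).** *Let $P$ be a weighted set and $P'\subseteq P$. For each $x\in P'$ let $f_x\in\mathcal F$ satisfy $f_x(P)=1$ and $f_x(x)>0$. If*
$$
T:=\sum_{x\in P'}w(x)f_x(x)\ge4N/\delta,
$$
*then $N$ of the pairs $(x,f_x)$ form a $\delta$-separated system.*

*Proof.* Draw $x_1,\dots,x_{2N}$ independently from $P'$, with probabilities $w(x)f_x(x)/T$. For $i\ne j$,
$$
\mathbb E\Big[\frac{f_{x_i}(x_j)}{f_{x_j}(x_j)}\,\Big|\,x_i\Big]=\frac1T\sum_{y\in P'}w(y)f_{x_i}(y)\le\frac1T .
$$
By Markov's inequality, the expected number of ordered pairs whose ratio exceeds $\delta$ is at most $4N^2/(\delta T)\le N$. Fix an outcome with at most $N$ such pairs, and delete one index from each. At least $N$ indices remain. $\square$

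*Proof of Theorem 3.2.* Discard the points of zero sensitivity from the sum defining $\mathfrak S$. It then suffices to bound $\sum_xw(x)f_x(x)$ for every choice of functions normalised as in Lemma 6.1.

(a) We have $d+m+1+\binom{m+k}{k}\le3(m+1)^k\le Q^k$. So the first part of Theorem 3.4 excludes systems of size $Q^k$. By Lemma 6.1,
$$
\mathfrak S_{\mathcal R}(P)\le4Q^k\cdot4(d+1)^2Q^{2k+2}.
$$
In the same way, the second part gives $\mathfrak S_{\mathcal R}(P)\le4(k^d+d+1)\cdot16(d+1)^2$. The minimum of the two bounds is $\Gamma$, and Lemma 4.2 gives the bound for $\mathcal K$.

Using the first bound for $k\le d$ and the second for $k>d$ shows that $\Gamma\le(d+k)^{O(\min\{d,k\})}$. The coreset follows from Lemma 2.1 with $s(x)=\sigma_{\mathcal K}(x)+2/|P|$.

(b) The weights are $1$, so $f_x(x)\le1$. Points with $f_x(x)\le1/n$ contribute at most $1$ in total. Divide the others according to the interval $(2^{-s},2^{1-s}]$ containing $f_x(x)$, where $1\le s\le\lceil\log_2n\rceil$. A system drawn from one group is level. By Theorem 3.5 and Lemma 6.1, each group contributes less than
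$$
4G/\delta=64\beta^2k^2(6k)^{2k}G^3.\qquad\square
$$

## 7 From total sensitivity to coresets

**Proof of the upper bounds in Theorem 3.1.** Apply Lemma 2.1 with $s(x)=\sigma_{\Phi_{\mathcal C}}(x)+2/|P|$.

In case (a), inequality (1) and Theorem 3.2(a) give $T\le2+128k^4\alpha^2\Gamma$.

In case (b) we have $k\ge2$, because $k=1$ forces $\alpha=1$. Since $h\le(d+k)^{\min\{d,k\}}$, inequality (1) and Theorem 3.2(b) give $T\le(d+k)^{O(k\min\{d,k\})}\beta^2\log(8n)$.

Substituting into $O(k^4d^4\varepsilon^{-2}T\log T)$ proves both bounds. $\square$

**Computing the probabilities.** The preceding argument uses exact sensitivities. For Proposition 3.7 we need computable upper bounds, and by (1) it is enough to find them for $\mathcal R$. A polynomial with roots of multiplicities $1,2,4,\dots,2^{k-1}$ at the centres remains small near all of them, however unevenly they are spaced. This reduces the task to linear algebra on monomials of degree below $2^k$, with a loss of $\log n$. When that loss is significant, $n$ is so large that a search exponential in $d+k$ takes time polynomial in $n$. Appendix C gives the proof.

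## 8 The lower-bound families

The coreset inequality is preserved under positive scaling and under pointwise limits on the data. Call a function on a subspace containing the data *attainable* if it can be obtained from $\Phi_{\mathcal C}$ by repeating these two operations.

**Lemma 8.1 (Degenerate mixtures).** *Let $\mathcal C$ be affine-invariant, and write $x(1),x(2),\dots$ for the coordinates of $x$.*

*(a) There are $\lambda_1,\dots,\lambda_k>0$ such that $\min_l\lambda_l(\langle\theta,x\rangle-c_l)^2$ is attainable for all $\theta\ne0$ and $c_1,\dots,c_k\in\mathbb R$.*

*(b) If $\alpha=\infty$, then $\psi(a\,x(1)^2)$ is attainable on the first coordinate axis for every $a>0$, where $\psi(t)=-\log\frac{1+e^{-t}}2$.*

*(c) If $\beta=\infty$, then $d\ge2$, and $\min\{a\,x(1)^2,\ b\,x(2)^2\}$ is attainable on the first coordinate plane for all $a,b>0$.*

The proof is in Appendix D.

*Proof of Proposition 3.6.* Suppose a non-constant affine function takes at most $k$ values on $P\setminus\{x\}$, and a different value at $x$. By Lemma 8.1(a), some attainable function is positive at $x$ and zero on the rest of $P$. The same is true of some member of $\mathcal K$. Every coreset must then contain $x$. We give two sets in which all points have this property, which passes to subsets.

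First take the $\binom{d+1}{k}$ Boolean vectors of weight $k$ in $\mathbb R^{d+1}$, and identify the hyperplane containing them with $\mathbb R^d$. The function $y\mapsto\langle x,y\rangle$ equals $k$ at $x$. At the other points it lies in $\{0,\dots,k-1\}$.

Second, take the points $(u,\|u\|^2)$ with $u\in\{0,\dots,s\}^{d-1}$ and $s=\lfloor\sqrt{k/(d-1)}\rfloor$. For each $v$ in this grid, $\|u-v\|^2$ is an affine function of the point. It is zero for $u=v$ and lies in $\{1,\dots,k\}$ otherwise. There are $(s+1)^{d-1}\ge(k/(d-1))^{(d-1)/2}$ points. $\square$

**Lemma 8.2 (Dominant diagonal).** *Let $P$ consist of distinct points $y_1,\dots,y_N$ with multiplicities $n_1,\dots,n_N$. Suppose there are attainable functions $f_1,\dots,f_N$ with*
$$
n_if_i(y_i)\ge1/3,\qquad n_jf_i(y_j)\le128^{-|i-j|}\quad\text{for all }i,j.
$$
*Then every $\frac12$-coreset contains a copy of every $y_i$.*

*Proof.* We have $1/3\le f_i(P)\le2$. Let $v_in_i$ be the total weight that a coreset $S$ places at $y_i$. Then $v_i/3\le f_i(S)\le3$, so every $v_i$ is at most $9$. If some $v_i$ were zero, we would have $f_i(S)\le18/127<1/6\le f_i(P)/2$, a contradiction. $\square$

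**Proof of the lower bounds in Theorem 3.1.** Write $M=128$.

For (b), let $N=\lfloor\log_M(n/2)\rfloor$. For $1\le j\le N$, place $M^j$ points at $y_j=(M^{-j},0,\dots,0)$. This uses at most $2M^N\le n$ points. Take $f_i(x)=M^{-i}\psi(M^{2i}x(1)^2)$, so that
$$
n_jf_i(y_j)=M^{j-i}\psi(M^{2(i-j)}).
$$
Since $\psi(t)\le\min\{t,1\}$ and $\psi(1)>1/3$, Lemma 8.2 gives $\mathsf M\ge N$.

For (c), take the $n$ points $y_j=(M^j,M^{-j},0,\dots,0)$ and the functions
$$
f_i(x)=\min\{M^{-2i}x(1)^2,\ M^{2i}x(2)^2\}.
$$
Then $f_i(y_j)=M^{-2|i-j|}$, and Lemma 8.2 gives $\mathsf M\ge n$. The reverse inequality is trivial. $\square$

## 9 Discussion

For affine-invariant models, Theorem 3.1 shows that compressibility depends on how the components of a mixture compare with each other. Bounds on their individual eigenvalues, and on the precision of the data, play no part.

Some quantitative gaps remain. For tied mixtures with fixed $k$ and constant accuracy, our bounds place the exponent of $d$ between $k$ and $3k+8$. For nested mixtures the upper bound on the exponent is $O(k^2)$, because each of $k$ rounds uses a polynomial of degree $k$. We do not know whether $O(k)$ is possible there, or whether the factor $\log\log n$ is needed. Our polynomial-time construction covers only case (a), and has exponent $O(2^k)$. We have not optimised the dependence on $\alpha$, $\beta$ or $\varepsilon$.

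The scope has two limits. (1) A model that is not affine-invariant inherits our upper bounds from its invariant closure, but it may admit smaller coresets, as the semi-spherical model does. (2) As in [LFKF18], the guarantee concerns $\varphi$. The estimate $-n\log Z+\varphi(S)$ of the negative log-likelihood has error at most $\varepsilon\varphi(P)$, which implies relative error at most $\varepsilon$ whenever $Z\le1$.

## A Proofs for Sections 2 and 4

*Proof of Lemma 2.1.* We use two published results.

The first is [AB99, Theorem 8.14]. Suppose a family of sets has $W$ real parameters, and membership is decided in $t$ steps. The steps may be arithmetic operations, comparisons and at most $q$ evaluations of $\exp$. Then the VC dimension is $O\big(W^2(q+1)^2+W(q+1)t\big)$.

Apply this to the sets $\{(x,y):\gamma f(x)>y\}$ with $f\in\mathcal F$ and $\gamma>0$. For a mixture cost, the test is $\sum_lp_l\exp(y/\gamma-q_l(x))<1$. For $\mathcal K$ and $\mathcal R$, it compares $k$ quadratic polynomials with $y/\gamma$. In each case $W,t=O(kd^2)$ and $q\le k$, so the VC dimension is at most some $V=O(k^4d^4)$.

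The second is the main theorem of [LLS01]. For a class of $[0,1]$-valued functions of pseudo-dimension at most $V$, and $\nu\le1/2$, a sample of size $O(a^{-2}\nu^{-1}V\log(1/\nu))$ has the following property with probability at least $5/6$. Every function's empirical mean $\hat E$ and true mean $E$ satisfy $|\hat E-E|\le a(\hat E+E+\nu)$.

Consider the functions $x\mapsto w(x)f(x)/(s(x)f(P))$ with $f(P)>0$. They take values in $[0,1]$ and have pseudo-dimension at most $V$. Each has $E=1/T$ and $T\hat E=f(S)/f(P)$. Taking $\nu=1/T$ and $a=\varepsilon/4$ gives
$$
|f(S)/f(P)-1|\le3a/(1-a)\le\varepsilon.
$$
If $f(P)=0$, then $f(S)=0$ as well. $\square$

*Proof of Lemma 4.1.* Omit components with $p_l=0$, and relabel so that $p_1\ge1/k$. Put
$$
b_l=-\log p_l,\qquad H=\min_l(q_l+b_l),\qquad u=\sum_lp_l\min\{q_l,1\}.
$$
A sum of at most $k$ positive terms lies between its largest term and $k$ times that term. Also $1-e^{-\varphi}=\sum_lp_l(1-e^{-q_l})$. These two facts give
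$$
\varphi\le H\le\varphi+\log k,\qquad u/2\le1-e^{-\varphi}\le\min\{u,\varphi\}.\tag{7}
$$
In particular $\min\{q_1,1\}\le ku\le2k\varphi$. Consequently, at every point,
$$
q_1\le1\ \Rightarrow\ q_1\le2k\varphi,\qquad
q_1>1\ \Rightarrow\ H\le(1+2k\log k)\varphi\le2k^2\varphi.\tag{8}
$$

(a) The map $\Psi(q)=-\log\sum_lp_le^{-q_l}$ is monotone and commutes with adding a common constant. By Jensen's inequality, $\Psi(cq)\le c\Psi(q)$ for $c\ge1$. Replacing every $\Sigma_l$ by $\Sigma_1$, with $(p_l)$ fixed, changes each $q_l$ by a factor at most $\alpha$ in either direction. The same therefore holds for $\varphi$. So it suffices to prove the claim with $\alpha=1$ and $q_l(x)=\|A(x-\mu_l)\|^2$.

From $q_l(x)\le2q_l(y)+2\|A(x-y)\|^2$ and the properties of $\Psi$, we obtain
$$
\varphi(x)\le2\varphi(y)+2\|A(x-y)\|^2.\tag{9}
$$
Let $v=\varphi(\mu_1)$, so that $0\le v\le b_1$, and define
$$
g=\min\Big\{q_1+v,\ \min_{l\ge2}(q_l+b_l)\Big\}.
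$$
This function lies in $\mathcal K$: append a zero row to $A$, and append the square root of each offset to the corresponding centre. By (7) and (9), $\varphi\le2g$.

Where $q_1>1$, (8) gives $g\le H\le2k^2\varphi$. Where $q_1\le1$, (9) gives $v\le2\varphi+2q_1$, and then (8) gives
$$
g\le3q_1+2\varphi\le(6k+2)\varphi\le8k^2\varphi.
$$

(b) Let $g_0=\min\{q_1,\min_{l\ge2}(q_l+b_l)\}$, which lies in $\mathcal N_\beta$, and let $g=u+g_0$. Each term of $u$ also lies in $\mathcal N_\beta$, being a minimum of two terms, one of which has the zero seminorm.

By (7) and (8), $u\le2\varphi$ and $g_0\le2k^2\varphi$. Hence $g\le4k^2\varphi$.

Conversely, where $\varphi\le1$ we have $\varphi\le2(1-e^{-\varphi})\le2u$. Where $\varphi>1$ we have $u\ge1/2$, so
$$
\varphi\le H\le g_0+\log k\le g_0+2ku.\qquad\square
$$

## B Proofs for Section 5

*Proof of Lemma 5.2.* List the nodes in increasing order as $t_0,t_1,\dots$. We claim that each divided difference of order $s$ on consecutive nodes has modulus at most $(2k)^s$. This is clear for $s=0$. For $s\ge1$, the difference vanishes if all its nodes have the same value. Otherwise its extreme nodes are at least $1/k$ apart, and the recursion for divided differences gives the bound $k\cdot2(2k)^{s-1}$.

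On $[-2,2]$, the derivative of $\prod_{j<s}(t-t_j)$ has modulus at most $s3^{s-1}$. Newton's formula now gives
$$
|R'|\le\sum_{s=1}^k(2k)^ss3^{s-1}\le k(6k)^k.\qquad\square
$$

*Proof of Lemma 5.3.* This is the determinant argument of [Li26]. Suppose the $0$-$1$ matrix has an invertible $2r\times2r$ submatrix $B$. Its squared Frobenius distance from a matrix of rank at most $r$ is at most $1/4$. By the Eckart–Young theorem, the squares of its $r$ smallest singular values total at most $1/4$.

All singular values are positive and $\|B\|_F^2\le4r^2$, so the squares of the other $r$ total less than $4r^2$. Bounding each product by the corresponding power of the mean gives
$$
(\det B)^2<(4r)^r(4r)^{-r}=1.
$$
This is impossible, since $\det B$ is a non-zero integer. $\square$

## C Proofs for Section 7

*Proof of Proposition 3.7.* We compute upper bounds on $\sigma_{\mathcal R}$ whose sum is $(2d)^{O(2^k)}$. Inequality (1) and Lemma 2.1 then finish the proof. If the required sample size exceeds $n$, we return $P$.

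**Layers.** Let $g=2^k-1$ and $D=\binom{d+g}{g}\le(d+1)^g$. Let $v(x)\in\mathbb R^D$ list the monomials of degree at most $g$. In polynomial time one can find at most $D$ points of $P$ whose vectors express every $v(x)$, $x\in P$, with coefficients in $[-2,2]$; this is the approximate barycentric spanner of [AK08]. Call these points the first layer, remove them, and repeat. Bounding sensitivities by such layers follows [VX12].

Let $x$ be in layer $s$, and let $f\in\mathcal R$ have $f(x)>0$. After rescaling, $f(y)=\min_l(t(y)-c_l)^2$, where $t$ is affine, $t(x)=0$ and $1=|c_1|\le\dots\le|c_k|$. Repeated centres are allowed. Define
$$
R(t)=\prod_{l=1}^k(1-t/c_l)^{2^{l-1}},
$$
which has degree $g$ and satisfies $R(0)=1$.

Take $t=c_j+u$ with $|u|\le1$. Then $|1-t/c_l|$ is at most $3|c_j|$ for $l<j$, equal to $|u|/|c_j|$ for $l=j$, and at most $3$ for $l>j$. Since $\sum_{l<j}2^{l-1}<2^{j-1}$, we get
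$$
|R(c_j+u)|\le3^g|u|.\tag{10}
$$

The function $R(t(y))$ is linear in $v(y)$. Each earlier layer therefore contains a point $y$ with $|R(t(y))|\ge1/(2D)$. Either $f(y)>1$ or (10) applies to it. In both cases $f(y)\ge1/B_0$, where $B_0=(2D3^g)^2$. Including $x$ itself, we find $f(P)\ge s/B_0$. Hence $\sigma_{\mathcal R}(x)\le B_0/s$.

These bounds sum to at most $B(1+\log n)$, where $B=DB_0=(2d)^{O(2^k)}$. If $\log n\le B$, we are done.

**Large data sets.** Suppose $\log n>B$. Since $D\ge d+k$, we have $d+k\le(\log n)^{1/3}$. Use the layer bounds and Lemma 2.1 to draw a $\frac12$-coreset $S$ for $\mathcal R$, of size $(\log n)^{O(1)}$.

For $x\in P$ and $\tau>0$, we can decide whether some $f\in\mathcal R$ has $f(x)>\tau f(S)$ as follows. Cut the parameter space $\{(\theta,c_1,\dots,c_k)\}=\mathbb R^{d+k}$ by the hyperplanes
$$
c_l=c_{l'},\qquad 2\langle\theta,y\rangle=c_l+c_{l'}\quad(y\in S\cup\{x\}).
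$$
On each face of this arrangement a nearest centre for every $y$ can be fixed, so the test is one quadratic inequality. For $M$ polynomials of degree at most two in $d+k$ variables, the realisable sign conditions can be listed in $(2M)^{O(d+k)}$ arithmetic operations [BPR96]. Listing the faces and testing each therefore takes $(\log n)^{O(d+k)}\le n^{O(1)}$ operations.

Let $\tau(x)$ be the least power of two that is at least $1/n$ and for which no such $f$ exists. Since $\frac12f(P)\le f(S)\le\frac32f(P)$,
$$
\sigma_{\mathcal R}(x)\le\tfrac32\tau(x),\qquad \tau(x)\le4\sigma_{\mathcal R}(x)+2/n.
$$
Finding $\tau(x)$ takes $O(\log n)$ tests. By Theorem 3.2(a), the bounds $\frac32\tau(x)$ sum to at most $6\Gamma+3\le(2d)^{O(2^k)}$. Each of the two sampling steps fails with probability at most $1/6$. $\square$

## D Proofs for Section 8

*Proof of Lemma 8.1.* For a tuple in $\mathcal C$, write $\|v\|_l^2=\frac12v^\top\Sigma_l^{-1}v$. By invariance, the forms $q_l(x)=\|T(x-\mu_l)\|_l^2$ occur in the model for every invertible $T$. Taking limits, the resulting cost is attainable for every $d\times d$ matrix $T$. We also use
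$$
\lim_{\tau\to\infty}-\frac1\tau\log\sum_lp_le^{-\tau q_l}=\min_{l:\,p_l>0}q_l.\tag{11}
$$

(a) Fix a tuple and a vector $v\ne0$. Take $T=\sqrt\tau\,v\theta^\top$, uniform $(p_l)$, and means with $\langle\theta,\mu_l\rangle=c_l$. Then (11) gives the claim with $\lambda_l=\|v\|_l^2$.

(b) For every $K>1$ there are a tuple, indices $l\ne l'$ and a vector $v$ with $\|v\|_l^2=a$ and $\|v\|_{l'}^2\le a/K$. Let $v$ be the first column of $T$. Take zero means and $p_l=p_{l'}=\frac12$. As $K\to\infty$, the cost on the first axis tends to $\psi(a\,x(1)^2)$.

(c) For every $K>1$ there are a tuple, indices $l\ne l'$ and vectors $v,v'$ with
$$
\|v\|_l^2=a,\quad\|v\|_{l'}^2\le a/K,\qquad\|v'\|_{l'}^2=b,\quad\|v'\|_l^2\le b/K.
$$
These vectors cannot be parallel, so $d\ge2$. Let them be the first two columns of $T$, and again take zero means and $p_l=p_{l'}=\frac12$. By the triangle inequality, the two forms tend to $a\,x(1)^2$ and $b\,x(2)^2$ on the first coordinate plane. Hence
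$$
-\log\big(\tfrac12e^{-a\,x(1)^2}+\tfrac12e^{-b\,x(2)^2}\big)
$$
is attainable for all $a,b>0$. Replace $(a,b)$ by $(\tau a,\tau b)$ and apply (11). $\square$
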